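# Certifying Linear SVMs with Logarithmically Many Cutting Planes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cutting-plane training replaces the exponentially many constraints of the one-slack SVM by a small working set. For regularization constant $C$, data radius $R$ and accuracy $\epsilon$, the known dimension-free bound on its size is $O(\kappa)$, where $\kappa=CR^2/\epsilon$. This paper determines how far that bound can be improved. For classification and ordinal regression with $\kappa\ge2$, some set of $\lceil\log_2\kappa\rceil$ constraints, each most violated at some weight vector, passes the usual stopping test. About half as many certify the optimal value, and such a certificate can be computed in $O(\sqrt\kappa\log\kappa)$ gradient evaluations. For $CR^2\ge16$ and $\epsilon\le1/8$, both sizes are optimal in the worst case up to an additive $O(\log\log\kappa)$. In the same range, structural SVMs whose label polytopes have dimension at most $D$ need $\Theta(D\log(1+\kappa/D))$ constraints in the worst case. These bounds concern the best working set, not the one chosen by the standard algorithm.

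**Categories and Subject Descriptors:** I.2.6 [Artificial Intelligence]: Learning

**General Terms:** Algorithms, Theory

**Keywords:** Support Vector Machines, Cutting Planes, Ordinal Regression, Dual Sparsity, Lower Bounds

## 1. INTRODUCTION

A linear SVM over millions of examples can be approximated by a quadratic program with few constraints. Joachims [8] showed this by rewriting the training problem with one slack variable and one constraint for each subset of the examples. His Cutting-Plane Algorithm collects most violated constraints in a working set until none is violated by more than $\epsilon$. The size of this set, and hence the sparsity of the dual solution, is bounded independently of the numbers of examples and features.

The original bound was $O(CR^2/\epsilon^2)$. It was later reduced to $O(\kappa)$ with $\kappa=CR^2/\epsilon$ [9, 16], and there are reasons to regard this as final. For general quadratic programs over a simplex, sparsity of order $1/\epsilon$ is necessary [5, 7]. Zhang, Saha and Vishwanathan [18] constructed hinge-loss problems on which the Cutting-Plane Algorithm takes $\Omega(1/\epsilon)$ iterations. However, the first result does not use the structure of the SVM, and the second concerns only the constraints that one algorithm picks. Neither says how many constraints an SVM needs.

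We show that the number is logarithmic, and we find the leading constant. Call a working set *terminal* if it passes the stopping test, and *sufficient* if its optimal value is within $C\epsilon$ of the true one. Table 1 gives the worst-case size of the smallest set of each kind.

**Table 1: Smallest working sets in the worst case, for $CR^2\ge16$ and $\epsilon\le1/8$.**

| | Sufficient | Terminal |
|---|---|---|
| Previous upper bound | $O(\kappa)$ | $O(\kappa)$ |
| Classification and ordinal regression, upper bound | $\lceil\frac12\log_2\kappa\rceil$ | $\lceil\log_2\kappa\rceil$ |
| Classification and ordinal regression, lower bound | $\frac12\log_2\kappa-\log_2\log_2\kappa-O(1)$ | $\log_2\kappa-2\log_2\log_2\kappa-O(1)$ |
| Label polytopes of dimension at most $D$ | $\Theta(D\log(1+\kappa/D))$ | $\Theta(D\log(1+\kappa/D))$ |

Three points complement the table. First, the upper bounds use only constraints that the separation step of the Cutting-Plane Algorithm can return, while the lower bounds allow arbitrary constraints. Second, for classification and ordinal regression, a sufficient set with one extra constraint can be computed in $O(\sqrt\kappa\log\kappa)$ gradient evaluations. Third, if arbitrary constraints are allowed, the size falls as the number $n$ of examples grows. For classification with $n\ge\kappa/2$, a single constraint is terminal.

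The upper bounds rest on a geometric fact. Every point of a zonotope is the midpoint of a vertex and another point of the zonotope. More generally, in a Minkowski sum of polytopes of dimension at most $D$, a vertex can always be split off with weight $1/(D+1)$.

## 2. WORKING SETS

We recall the one-slack problems of [8], put them in a common form, and define the two notions of accuracy.

### 2.1 Classification

Let $(x_1,y_1),\dots,(x_n,y_n)\in\mathbb R^N\times\{-1,+1\}$ be a training set with $\|x_i\|\le R$, and put $z_i=y_ix_i$. Each $c\in\{0,1\}^n$ defines an affine function

$$\ell_c(w)=\frac1n\sum_{i=1}^n c_i(1-w^Tz_i).$$

A *working set* $\mathcal W$ is a set of such constraints $c$.

**OP 1.** (One-Slack SVM over $\mathcal W$)

$$\min_{w,\ \xi\ge0}\ \frac12w^Tw+C\xi\qquad\text{s.t.}\quad\forall c\in\mathcal W:\ \ell_c(w)\le\xi .$$

The function $L(w)=\max_c\ell_c(w)$ is the average hinge loss, so OP1 with all constraints is the usual SVM. The most violated constraint at $u$ is denoted by $c(u)$. It has $c_i=1$ exactly when $u^Tz_i<1$. A constraint is *realizable* if it equals $c(u)$ for some $u$.

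### 2.2 Ordinal Regression and Structured Outputs

In ordinal regression, the $m$ pairs $(i,j)$ with $y_i>y_j$ take the role of the examples, with $z_{ij}=x_i-x_j$. Here $R$ bounds $\|z_{ij}\|$, and $R=2\max_i\|x_i\|$ is a valid choice.

Both problems are instances of the one-slack structural SVM [9]. There, example $i$ has a finite set $A_i$ of affine functions of $w$, one for each label. The correct label gives the zero function. A constraint $c$ selects one member of each $A_i$, and $\ell_c$ is their average. The constraint $c(u)$ selects members that are largest at $u$, with ties broken by any rule that depends only on $A_i$ and $u$.

In this generality, $R$ bounds the distance between the gradients of any two members of the same $A_i$. The integer $D\ge1$ bounds the dimension of the *label polytopes* $K_i=\operatorname{conv}A_i$. Classification and ordinal regression have $D=1$. Any problem with at most $D+1$ labels per example has dimension at most $D$. Throughout,

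$$\kappa=CR^2/\epsilon,\qquad\rho=D/(D+1).$$

### 2.3 Accuracy of a Working Set

We divide all objectives by $C$. Let $F(w)=\frac1{2C}\|w\|^2+L(w)$, with minimum $F^*$. Let $(w_{\mathcal W},\xi_{\mathcal W})$ solve OP1, with scaled value $F_{\mathcal W}$. The *gap* of $\mathcal W$ is $F^*-F_{\mathcal W}\ge0$.

**Definition 1.** $\mathcal W$ is *sufficient* if its gap is at most $\epsilon$. It is *terminal* if $L(w_{\mathcal W})\le\xi_{\mathcal W}+\epsilon$.

The second condition is the stopping test of [8]. The first says that the Wolfe dual has a $C\epsilon$-optimal solution supported on $\mathcal W$.

For an affine function $p$, put $w_p=-C\nabla p$ and $G(p)=p(0)-\frac C2\|\nabla p\|^2$. Completing the square gives, for every $u$,

$$G(p)=\frac1{2C}\|u\|^2+p(u)-\frac1{2C}\|u-w_p\|^2. \tag{1}$$

**OP 2.** (One-Slack SVM over $\mathcal W$ (dual))

$$\max\ G(q)\qquad\text{s.t.}\quad q\in\operatorname{conv}\big(\{0\}\cup\{\ell_c:c\in\mathcal W\}\big).$$

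By quadratic programming duality, OP2 has value $F_{\mathcal W}$, and every maximizer $q$ satisfies $w_{\mathcal W}=w_q$ and $\xi_{\mathcal W}=q(w_q)$. With all constraints present, the feasible set is $Q=\frac1n(K_1+\dots+K_n)$. The gradients of any two members of $Q$ differ by at most $R$.

The following standard lemma relates the two notions.

**Lemma 1.** *If $\mathcal W$ is terminal, then it is sufficient and $F(w_{\mathcal W})\le F^*+\epsilon$. If it is not terminal and $\kappa\ge1$, then adding $c(w_{\mathcal W})$ lowers the gap by more than $\epsilon/(2\kappa)$.*

*Proof.* Write $w=w_{\mathcal W}$ and $\Delta=L(w)-\xi_{\mathcal W}$. The first claim follows from $F_{\mathcal W}\le F^*\le F(w)=F_{\mathcal W}+\Delta$. For the second, let $q$ solve OP2 and apply (1) at $u=w$ to $p=q+(\ell_{c(w)}-q)/\kappa$. This gives

$$G(p)\ge G(q)+\frac\Delta\kappa-\frac{CR^2}{2\kappa^2}>F_{\mathcal W}+\frac\epsilon{2\kappa}.\qquad\square$$

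## 3. HALVING ALGORITHM

We build a dual solution by committing its weight one constraint at a time. At each step, a fraction $1-\rho$ of the uncommitted weight goes to one realizable constraint, at an arbitrarily small loss. For classification this fraction is one half.

### 3.1 Splitting Off a Constraint

**Lemma 2.** *Let $K$ be a polytope of dimension at most $D$, let $h$ be linear, and let $v$ maximize $h$ on $K$. Let $X$ have density proportional to $e^{h}$ with respect to the uniform distribution on $K$. Then*

$$\mathbb EX\in(1-\rho)v+\rho K\qquad\text{and}\qquad h(\mathbb EX)\ge h(v)-D.$$

*Proof.* Let $r=\dim K$. The case $r=0$ is trivial. Otherwise write $X=v+T(B-v)$, where $B$ is the last point of $K$ on the ray from $v$ through $X$. Polar coordinates around $v$ show that, given $B$, the variable $T$ has density proportional to $t^{r-1}e^{-bt}$ on $[0,1]$, where $b=h(v)-h(B)\ge0$.

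Multiplying a density by a nonincreasing function and renormalizing cannot raise its mean. Hence $\mathbb E[T\mid B]\le r/(r+1)\le\rho$. So $\mathbb E[X\mid B]$ lies in the compact convex set $v+\rho(K-v)$, and therefore $\mathbb EX$ does too.

Integration by parts gives $b\int_0^1t^re^{-bt}dt\le r\int_0^1t^{r-1}e^{-bt}dt$. Thus $\mathbb E[h(v)-h(X)\mid B]=b\,\mathbb E[T\mid B]\le r$. $\square$

For $h=0$, the first claim is the classical Minkowski–Radon property of the centroid (see [6]). Tilting by a common $h$ lets us use it in all summands of a Minkowski sum at once.

**Theorem 1.** (Splitting Minkowski Sums) *Let $P$ be a sum of finitely many polytopes of dimension at most $D$. For every $x\in P$ there is a vertex $v$ of $P$ with $x\in(1-\rho)v+\rho P$. Consequently, $x=\sum_{j\ge1}(1-\rho)\rho^{j-1}v_j$ for some vertices $v_j$ of $P$.*

*Proof.* The union of the sets $(1-\rho)v+\rho P$ is closed, so we may assume that $x$ is in the relative interior of $P$. Let $Y$ be the sum of independent uniform points of the summands. Its support is $P$. Therefore $h\mapsto\ln\mathbb Ee^{h^T(Y-x)}$ is coercive on the linear space parallel to $P$. At a minimizer $h$ the gradient vanishes, which says that $x$ is the sum of the tilted means of Lemma 2.

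Take a vertex $v$ of $P$ that maximizes $h$. It is a sum of maximizers of $h$ on the summands. Adding the inclusions of Lemma 2 proves the first claim, and iterating it proves the second. $\square$

For SVMs we use a version of this argument that tolerates errors.

**Definition 2.** A *$\mu$-smoothing* is a differentiable convex function $\tilde L$, together with an affine function $q_u$ for each $u$, such that

$$\nabla q_u=\nabla\tilde L(u),\qquad q_u(u)\ge L(u)-\mu,\qquad q_u\in(1-\rho)\ell_{c(u)}+\rho Q.$$

A $\mu$-smoothing exists for every $\mu>0$. Put $\nu=\mu/D$ and

$$\tilde L(u)=\frac\nu n\sum_{i=1}^n\ln\mathbb E_{\ell\sim\mathrm{Unif}(K_i)}\,e^{\ell(u)/\nu}.$$

Let $q_u$ be the average of the means of the $K_i$ tilted by $h(\ell)=\ell(u)/\nu$. The first property follows by differentiation, and the other two follow from Lemma 2.

Suppose that the affine function $a$ is the committed part of the dual solution and that weight $\tau$ remains. Define

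$$F_{a,\tau}(u)=\frac1{2C}\|u\|^2+a(u)+\tau L(u),\qquad V(a,\tau)=\min_uF_{a,\tau}(u)=\max_{q\in Q}G(a+\tau q).$$

In particular, $V(0,1)=F^*$ and $V(a,0)=G(a)$.

**Lemma 3.** *Fix a $\mu$-smoothing. Suppose the gradient of $\frac12\|u-w_a\|^2+\tau C\tilde L(u)$ has norm at most $\gamma$ at $u$, and let $c=c(u)$. Then*

$$V\big(a+(1-\rho)\tau\ell_c,\ \rho\tau\big)\ge F_{a,\tau}(u)-\tau\mu-\frac{\gamma^2}{2C}, \tag{2}$$

$$G(a+\tau\ell_c)\ge F_{a,\tau}(u)-\frac{(\gamma+\rho\tau CR)^2}{2C}. \tag{3}$$

*Proof.* Let $p=a+\tau q_u$. The gradient in the hypothesis equals $u-w_p$. By (1), $G(p)$ is at least the right-hand side of (2). Write $q_u=(1-\rho)\ell_c+\rho q'$ with $q'\in Q$. Then $p=a+(1-\rho)\tau\ell_c+\rho\tau q'$, so $G(p)$ is at most the left-hand side of (2).

Now let $p'=a+\tau\ell_c$. We have $p'(u)=a(u)+\tau L(u)$ and $p'-p=\rho\tau(\ell_c-q')$. Hence $\|u-w_{p'}\|\le\gamma+\rho\tau CR$, and (1) gives (3). $\square$

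**Theorem 2.** (Geometric Decay of the Gap) *For every training set and all integers $k,r\ge1$ and $j\ge0$:*

*(a) some set of at most $k$ realizable constraints has gap at most $\frac12CR^2\rho^{2k}$;*

*(b) some set of at most $j+r$ realizable constraints has gap at most $\frac12CR^2\rho^{2j}/r$.*

*Proof.* Fix $\mu>0$ and start from $a_0=0$. In step $i$, apply Lemma 3 to $(a_{i-1},\rho^{i-1})$ at the exact minimizer, so that $\gamma=0$. Call the resulting constraint $c^{(i)}$, and put $a_i=a_{i-1}+(1-\rho)\rho^{i-1}\ell_{c^{(i)}}$. By (2),

$$V(a_i,\rho^i)\ge F^*-i\mu.$$

For (a), use (3) in step $k$. The function $a_{k-1}+\rho^{k-1}\ell_{c^{(k)}}$ is a convex combination of $k$ realizable constraints. Its value $G$ is at least $F^*-k\mu-\frac12CR^2\rho^{2k}$.

For (b), stop after $j$ steps and commit the remaining weight in $r$ portions of size $\sigma=\rho^j/r$. Given $(a,\tau)$ with $\tau\ge\sigma$, let $u$ and $q$ attain the minimum and the maximum that define $V(a,\tau)$. Then $u=w_{a+\tau q}$ and $q(u)=L(u)=\ell_{c(u)}(u)$. Applying (1) to $a+\sigma\ell_{c(u)}+(\tau-\sigma)q$ yields

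$$V(a+\sigma\ell_{c(u)},\tau-\sigma)\ge V(a,\tau)-\tfrac12CR^2\sigma^2.$$

After $r$ portions, the gap is at most $j\mu+\frac12CR^2\rho^{2j}/r$.

There are only finitely many working sets, so letting $\mu\to0$ proves both claims. $\square$

**Theorem 3.** (Upper Bounds) *The following sets exist and can be chosen to consist of realizable constraints.*

*(a) For $D=1$ and $\kappa\ge2$: a sufficient set of size at most $\lceil\frac12\log_2\kappa\rceil$, and a terminal set of size at most $\lceil\log_2\kappa\rceil$.*

*(b) For $\kappa\ge D$ and $J=\ln(\kappa/D)/\ln(1+1/D)$: a sufficient set of size at most $\lceil J/2\rceil+D$, and a terminal set of size at most $\lceil J\rceil+2D$.*

*(c) For all $D$ and all $\kappa\ge1$: a terminal set of size $O(D\log(1+\kappa/D))$.*

*Proof.* For (a), Theorem 2(a) gives gaps of at most $\epsilon/2$ and $\epsilon/(2\kappa)$. A set with the latter gap is terminal by Lemma 1, since gaps are nonnegative.

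For (b), use Theorem 2(b) with $r=D$. The choice $j=\lceil J/2\rceil$ gives gap at most $\epsilon/2$. The choice $j=\lceil J\rceil$ gives gap at most $D\epsilon/(2\kappa)$. By Lemma 1, adding at most $D$ most violated constraints then makes the set terminal.

Part (c) follows from (b) if $\kappa\ge D$. Otherwise take $j=0$ and $r=\lceil\kappa\rceil$. The gap is at most $\epsilon/2$, so at most $\kappa$ further constraints are needed. In this range, $\kappa=O(D\log(1+\kappa/D))$. $\square$

### 3.2 Classification

For $D=1$ there is a smoothing that is cheap to evaluate. Let $\theta(t)=\min\{1,\max\{0,\frac12+\frac t{2\epsilon}\}\}$ and $t_i=1-u^Tz_i$. Put

$$\tilde L(u)=\frac1n\sum_i\int_{-\infty}^{t_i}\theta(t)\,dt,\qquad q_u(w)=\frac1n\sum_i\theta(t_i)(1-w^Tz_i).$$

We have $\max\{0,t\}-t\theta(t)\le\epsilon/8$ and $2\theta(t_i)-c_i(u)\in[0,1]$. So this is an $(\epsilon/8)$-smoothing. Its gradient is $R^2/(2\epsilon)$-Lipschitz.

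**Algorithm 1** for computing a small sufficient working set.

1. Input: $z_1,\dots,z_n$, $C$, $R$, $\epsilon$
2. $k\leftarrow\lceil\frac12\log_2\kappa\rceil+1$; $\ \gamma\leftarrow\sqrt{C\epsilon/(4k)}$; $\ \mathcal W\leftarrow\emptyset$; $\ \bar w\leftarrow0$
3. **for** $j=1,\dots,k$ **do**
4. $\quad$ find $u_j$ at which $\frac12\|u-\bar w\|^2+2^{1-j}C\tilde L(u)$ has gradient norm at most $\gamma$
5. $\quad c\leftarrow c(u_j)$; $\ \mathcal W\leftarrow\mathcal W\cup\{c\}$
6. $\quad\bar w\leftarrow\bar w+2^{-j}\frac Cn\sum_ic_iz_i$
7. **end for**
8. return $(u_1,\mathcal W)$

**Theorem 4.** (Correctness of Algorithm 1) *For $\kappa\ge2$, the output satisfies $F(u_1)\le F_{\mathcal W}+\epsilon$. Thus $\mathcal W$ is sufficient, and it certifies that $u_1$ is $\epsilon$-optimal.*

*Proof.* The vector $\bar w$ equals $w_a$ for the committed part $a$. Chain (2) over the first $k-1$ iterations, and use (3) in the last. The remaining weights $\tau$ sum to less than 2, so

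$$F(u_1)-F_{\mathcal W}\le\frac\epsilon4+\frac{(k-1)\gamma^2}{2C}+\frac{(\gamma+2^{-k}CR)^2}{2C}\le\frac\epsilon4+\frac{(k+1)\gamma^2}{2C}+4^{-k}CR^2.$$

Each of the last two terms is at most $\epsilon/4$. $\square$

As in [8], let $s\ge1$ bound the average number of non-zero features per example, and assume $N\le sn$.

**Theorem 5.** (Time Complexity of Algorithm 1) *For $\kappa\ge2$, Algorithm 1 can be implemented with $O(\sqrt\kappa\log\kappa)$ evaluations of $\nabla\tilde L$, in time $O(sn\sqrt\kappa\log\kappa)$.*

*Proof.* The function $H$ in Line 4 is 1-strongly convex, and its gradient is $M_j$-Lipschitz with $M_j=1+2^{-j}\kappa$. Its minimizer is within distance $CR$ of $\bar w$. Started at $\bar w$, the accelerated gradient method reaches

$$H-\min H\le M_j(CR)^2e^{-t/\sqrt{M_j}}$$

after $t$ steps [13, Section 2.2]. We have $\|\nabla H\|^2\le2M_j(H-\min H)$ and $(CR/\gamma)^2=4k\kappa$. So $O(\sqrt{M_j}\log\kappa)$ steps suffice. Finally, $\sum_j\sqrt{M_j}=O(\sqrt\kappa)$, and each step takes time $O(sn)$. $\square$

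We know of no earlier bound of order $o(\kappa)$ on the size of a working set that depends on $\kappa$ alone. Carathéodory's theorem gives a bound in terms of $N$. Linearly convergent Frank–Wolfe methods [10] give a bound logarithmic in $1/\epsilon$, with a factor that depends on the geometry of the data. Maurey's argument [15] is dimension-free and corresponds to the case $j=0$ of Theorem 2(b). For general polytopes it is tight [12].

Several of our ingredients are known. Bern and Eppstein [3] connected SVMs with zonotopes. Splitting off extreme points with a uniform weight is the uniform $\lambda$-property of Aron and Lohman [2], and parametrizing a polytope by tilted means is standard for exponential families [17]. Li [11] used geometric splitting to couple many distributions on a small common support. That setting is a product of simplices, where every choice of labels is a vertex. In a Minkowski sum, a choice of labels need not give a vertex, and Lemma 2 is what keeps our constraints realizable. Running times of order $\sqrt\kappa$ through smoothing are due to [14, 18]. What Algorithm 1 adds is the small certificate.

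### 3.3 Ordinal Regression

Theorems 3(a) and 4 apply unchanged to the pairs. It remains to avoid enumerating them.

**Theorem 6.** (Time Complexity for Ordinal Regression) *For $\kappa\ge2$ and any number of ranks, Algorithm 1 can be run in time $O((sn+n\log n)\sqrt\kappa\log\kappa)$, with each constraint represented by its affine function.*

*Proof.* Let $f_i=u^Tx_i$. Then $\nabla\tilde L(u)=-\frac1m\sum_i(\theta_i^+-\theta_i^-)x_i$, where

$$\theta_i^+=\sum_{j:\,y_j<y_i}\theta(1-f_i+f_j),\qquad\theta_i^-=\sum_{j:\,y_j>y_i}\theta(1-f_j+f_i).$$

Since $\theta$ has three linear pieces, $\theta_i^+$ is determined by the number and the sum of the lower-ranked scores $f_j$ in two intervals. Following [1], process the ranks in increasing order and keep the earlier scores in a balanced search tree. With subtree counts and sums, each query takes time $O(\log n)$. The values $\theta_i^-$ are symmetric. Replacing $\theta$ by the indicator of $t>0$ yields $\ell_{c(u)}$ in the condensed form of [8]. $\square$

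## 4. LOWER BOUNDS

We now show that Theorem 3 is essentially optimal, even if arbitrary constraints are allowed. By scaling, we take $R=1$ in Sections 4.1 to 4.3.

### 4.1 Which Training Sets are Hard?

The following construction plants a prescribed dual solution. Let $C\ge16$, and let $\pi$ be a nonnegative $d\times D$ matrix with row sums at most 1. Take orthonormal vectors $e_0$ and $e_{iy}$, and put

$$z_{iy}=\tfrac12(e_0+e_{iy}),\qquad w^*=2e_0,\qquad z_0=\frac2Cw^*-\frac1d\sum_{i,y}\pi_{iy}z_{iy}.$$

The training set $S(\pi)$ has $n=2d$ examples. For $i\le d$, the set $A_i$ consists of $0$ and the $D$ functions $1-w^Tz_{iy}$. The other $d$ examples all have $A_i=\{0,\ell_0\}$ with $\ell_0(w)=1-w^Tz_0$.

Since $\|z_0\|\le4/C+1/\sqrt2<1$, the bound $R=1$ is valid. For $D=1$, this is a binary classification problem.

Call a $d\times D$ matrix a *pattern* if its entries are 0 or 1 and each row contains at most one 1.

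**Lemma 4.** *Let $\epsilon\le1/8$, and let $\mathcal W$ be sufficient for $S(\pi)$ with $|\mathcal W|\le k$. Then there are $\beta\ge\frac12$, patterns $b_1,\dots,b_k$ and weights $\lambda_j\ge0$ such that $g=\sum_j\lambda_jb_j$ satisfies*

$$e_{iy}^Tw_{\mathcal W}=\frac{C\beta}{2n}(g_{iy}-\pi_{iy}),\qquad\|g-\pi\|_2^2\le\frac{128d^2}\kappa,$$

*where $\|\cdot\|_2$ is the entrywise Euclidean norm.*

*Proof.* Let

$$q^*(w)=\frac1n\Big(\sum_{i,y}\pi_{iy}(1-w^Tz_{iy})+d\,\ell_0(w)\Big).$$

Then $q^*\in Q$, and $w_{q^*}=w^*$ by the choice of $z_0$. At $w^*$, all functions $1-w^Tz_{iy}$ vanish, while $\ell_0(w^*)\ge1-8/C\ge\frac12$. So $q^*(w^*)=L(w^*)$, and (1) gives $G(q^*)=F(w^*)=F^*$.

Let $q$ solve OP2, and write it as a combination of the constraints in $\mathcal W$. Let $\alpha_{iy}$ be the total weight it puts on label $y$ of example $i$. Let $\beta$ be its average weight on the $d$ copies of $\ell_0$. By (1) at $u=w^*$,

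$$\epsilon\ge F^*-G(q)=L(w^*)-q(w^*)+\frac{\|w_q-w^*\|^2}{2C}\ge\frac{1-\beta}4+\frac{\|w_q-w^*\|^2}{2C}.$$

Hence $\beta\ge\frac12$. The matrix $g=\alpha/\beta$ is a nonnegative combination of $k$ patterns. Moreover, $e_{iy}^Tw_q=\frac C{2n}(\alpha_{iy}-\beta\pi_{iy})$ and $e_{iy}^Tw^*=0$. Therefore $\|g-\pi\|_2^2\le8n^2/(\beta^2\kappa)\le128d^2/\kappa$. $\square$

Repeating the whole training set changes neither $L$ nor the realizable functions $\ell_c$. For realizable constraints, the lower bounds below therefore persist for arbitrarily large samples.

### 4.2 Can Classification Do with Fewer Constraints?

We choose $\pi$ by a volume argument.

**Lemma 5.** *Let $k\ge1$, $d\ge(k+5)^2$ and $\delta=2^{-k-6}$. Some $\pi\in[\frac14,\frac34]^d$ has $\ell_1$-distance greater than $\delta d$ from $\operatorname{span}(\mathbf 1,b_1,\dots,b_k)$ for all $b_1,\dots,b_k\in\{0,1\}^d$.*

*Proof.* Use the norm $\|\cdot\|_1/d$. A ball of radius $r$ has volume $(2rd)^d/d!\le(2er)^d$. If a point of the cube is within $\delta$ of one of the subspaces, then it is within $\delta$ of the unit ball of that subspace. This unit ball has a $\delta$-net of at most $(3/\delta)^{k+1}$ points.

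There are at most $2^{kd}$ subspaces, and the cube has volume $2^{-d}$. So the fraction of the cube that is excluded is at most

$$2^d\,2^{kd}\,(3/\delta)^{k+1}(4e\delta)^d=(e/8)^d(3/\delta)^{k+1}<2^{-d}\,2^{(k+8)(k+1)}\le1.\qquad\square$$

**Theorem 7.** (Lower Bound for Classification) *Let $CR^2\ge16$, $\epsilon\le1/8$ and $k\ge1$. For every even $n\ge2(k+5)^2$ there is a training set of $n$ examples with the following properties.*

*(a) If $\kappa\ge4^{k+9}n$, no set of at most $k$ constraints is sufficient.*

*(b) If $\kappa\ge2^{k+12}n$, no set of at most $k$ constraints is terminal.*

*Proof.* Take $S(\pi)$ with $D=1$, $d=n/2$ and $\pi$ from Lemma 5. Let $|\mathcal W|\le k$.

If $\mathcal W$ is sufficient, Lemma 4 and the Cauchy–Schwarz inequality give $d\delta^2<\|g-\pi\|_2^2\le128d^2/\kappa$. This means $\kappa<4^{k+9}n$.

If $\mathcal W$ is terminal, then it is sufficient and Lemma 4 applies again. Let $w=w_{\mathcal W}$. For $i\le d$,

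$$t_i:=1-w^Tz_i=\Big(1-\frac{e_0^Tw}2\Big)+\frac{C\beta}{4n}(\pi_i-g_i).$$

So the vector $t$ equals $\frac{C\beta}{4n}(\pi-g')$ for some $g'\in\operatorname{span}(\mathbf 1,b_1,\dots,b_k)$. By Lemma 5, $\|t\|_1>\frac C{8n}\delta d=C\delta/16$.

Lemma 1 gives $\epsilon\ge F(w)-F^*$, and (1) applied to $q^*$ gives $F(w)-F^*\ge L(w)-q^*(w)$. The copies of $\ell_0$ contribute nonnegatively to the last difference. Therefore

$$\epsilon\ge\frac1n\sum_{i\le d}\big(\max\{0,t_i\}-\pi_it_i\big)\ge\frac{\|t\|_1}{4n}>\frac{C\delta}{64n}.$$

This means $\kappa<2^{k+12}n$. $\square$

Take $n=2\lceil\log_2\kappa+5\rceil^2$, and take the largest $k$ allowed by (a) or (b). This gives the lower bounds

$$\tfrac12\log_2\kappa-\log_2\log_2\kappa-O(1)\qquad\text{and}\qquad\log_2\kappa-2\log_2\log_2\kappa-O(1)$$

of Table 1. If no $k\ge1$ is allowed, then $\kappa$ is bounded and the corresponding bound is trivial.

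The same bounds hold for ordinal regression. Give rank 2 to the $n$ vectors $z$ of the classification problem, and add the zero vector with rank 1. The two optimization problems then coincide.

### 4.3 How does the Size Grow with the Label Dimension?

For general $D$ we use an explicit matrix $\pi$ with entries at all scales. The argument extends the classical criterion for complete sequences [4]: if subset sums leave no holes, then no weight can be much larger than the sum of the smaller ones.

**Lemma 6.** *Let $0<\eta<1$ and $D'=D\big(\frac{1-\eta}{1+\eta}\big)^2$. Let $\pi_{iy}=p_i=(1+\eta)^{1-i}/D$ for $i\le d$ and $y\le D$. Suppose a nonnegative combination $g$ of $k$ patterns satisfies $\|g-\pi\|_2^2\le\eta^3Dp_d^2$. Then*

$$k\ge D'\qquad\text{and}\qquad(1+1/D')^k\ge(1+\eta)^{d-1}.$$

*Proof.* Let $\lambda_1\le\dots\le\lambda_k$ be the weights, and let $\Sigma(t)$ be the sum of those that are at most $t$. Put $t_0=(1+\eta)p_d$ and $t_1=(1+\eta)p_1$.

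In row $i$, at least $(1-\eta)D$ entries of $g$ lie within $\eta p_i$ of $p_i$. These entries are sums over disjoint sets of weights, and each weight involved is at most $(1+\eta)p_i$. Thus $\Sigma((1+\eta)p_i)\ge(1-\eta)^2Dp_i$. Every $t\in[t_0,t_1]$ lies between $(1+\eta)p_i$ and $(1+\eta)^2p_i$ for some $i$. It follows that

$$\Sigma(t)\ge D't\qquad\text{for all }t\in[t_0,t_1]. \tag{4}$$

Let $k_0$ be the number of weights that are at most $t_0$. Then $D't_0\le\Sigma(t_0)\le k_0t_0$, so $k\ge D'$.

If $\lambda_j\in(t_0,t_1]$, letting $t$ increase to $\lambda_j$ in (4) gives $\lambda_1+\dots+\lambda_{j-1}\ge D'\lambda_j$. So adding $\lambda_j$ multiplies the partial sum by at most $1+1/D'$. Bernoulli's inequality gives $k_0\le D'(1+1/D')^{k_0}$. Hence

$$D't_1\le\Sigma(t_1)\le k_0t_0(1+1/D')^{k-k_0}\le D't_0(1+1/D')^k.$$

The second claim follows, since $t_1/t_0=(1+\eta)^{d-1}$. $\square$

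**Theorem 8.** (Lower Bound for Structural SVMs) *Let $CR^2\ge16$, $\epsilon\le1/8$ and $D\ge1$. There is a problem with at most $D+1$ labels per example on which every sufficient set has size $\Omega(D\log(1+\kappa/D))$. If $\Lambda=\ln(\kappa/D)\ge128$, there is one on which every sufficient set has size at least*

$$\frac{\Lambda-O(\ln\Lambda)}{2\ln(1+1/D)}.$$

*The implied constants are absolute.*

*Proof.* Use $S(\pi)$ with $\pi$ from Lemma 6, and let $k$ be the size of a sufficient set. By Lemma 4, the hypothesis of Lemma 6 holds whenever

$$128\,d^2(1+\eta)^{2d-2}\le\eta^3\kappa/D. \tag{5}$$

For the first claim, take $\eta=1/3$, so that $D'=D/4$. Suppose $\kappa\ge3456D$. Since $d^2(4/3)^{2d-2}\le8^{d-1}$, condition (5) holds for $d=1+\lfloor\log_8(\kappa/(3456D))\rfloor$. Lemma 6 gives

$$k\ge\frac D4\max\{1,(d-1)\ln(4/3)\}=\Omega(D\log(1+\kappa/D)).$$

If $3456\le\kappa<3456D$, use this construction with $\lfloor\kappa/3456\rfloor$ in place of $D$, which gives $k=\Omega(\kappa)$. If $\kappa<3456$, the bound $\beta\ge\frac12$ of Lemma 4 gives $k\ge1=\Omega(\kappa)$. Both cases suffice, because $D\ln(1+\kappa/D)\le\kappa$.

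For the second claim, take $\eta=1/\Lambda$ and

$$d=1+\left\lfloor\frac{\Lambda/2-4\ln\Lambda}{\ln(1+\eta)}\right\rfloor\le\Lambda^2.$$

The left-hand side of (5) is at most $128e^\Lambda\Lambda^{-4}\le e^\Lambda\Lambda^{-3}$, so (5) holds. We have $D'/D\ge1-4\eta$ and $\ln(1+1/D')\le\frac D{D'}\ln(1+1/D)$. Lemma 6 now gives

$$k\ln(1+1/D)\ge(1-4/\Lambda)(\Lambda/2-4\ln\Lambda-1).\qquad\square$$

Together with Theorem 3(b), this shows that the worst-case size of a smallest sufficient set is

$$(1+o(1))\,\frac{\ln(\kappa/D)}{2\ln(1+1/D)}$$

as $\kappa/D\to\infty$ within the stated range, uniformly in $D$.

### 4.4 Do Larger Samples Need Fewer Constraints?

For realizable constraints they do not, as noted in Section 4.1. For arbitrary constraints they do.

**Theorem 9.** (Arbitrary Constraints) *Every classification problem with $n$ examples has a sufficient set of size at most $\max\{1,\lceil\frac12\log_2(\kappa/n)\rceil\}$. If $n\ge\kappa/2$, it has a terminal set consisting of one constraint.*

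*Proof.* Write an optimal $q^*\in Q$ as $\frac1n\sum_i\alpha_i(1-w^Tz_i)$ with $\alpha\in[0,1]^n$. Round each $\alpha_i$, independently and without bias, to an adjacent multiple of $h=1/(2^k-1)$. The expected decrease of $G$ is at most

$$\frac{CR^2h^2}{8n}\le\frac{CR^2}{2n}4^{-k}.$$

By binary expansion, every rounded vector is a convex combination of $k$ vectors in $\{0,1\}^n$, with weights $h,2h,\dots,2^{k-1}h$. This proves the first claim.

For the second, maximize $G(\lambda\ell_c)$ jointly over $c\in\{0,1\}^n$ and $\lambda\in[0,1]$. The maximum is positive, as the all-ones constraint with small $\lambda$ shows. Hence $\lambda>0$. The vector $w=w_{\lambda\ell_c}$ solves OP1 for $\mathcal W=\{c\}$.

Replacing $c_i$ by $c_i(w)$ raises $\ell_c(w)$ by some amount $\Delta_i/n\ge0$. By (1), it changes $G(\lambda\ell_c)$ by at least $\lambda\Delta_i/n-\lambda^2CR^2/(2n^2)$. Maximality forces $\Delta_i\le CR^2/(2n)$. Thus

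$$L(w)-\xi_{\mathcal W}\le L(w)-\ell_c(w)=\frac1n\sum_i\Delta_i\le\frac{CR^2}{2n}\le\epsilon.\qquad\square$$

For $CR^2\ge16$, $\epsilon\le1/8$ and even $n\ge2(\log_2\kappa+5)^2$, Theorem 7 shows that the first bound is optimal up to an additive constant. Its case $k=1$ shows that the threshold for a single terminal constraint is optimal up to a constant factor.

## 5. CONCLUSIONS

The one-slack SVM has much sparser approximate dual solutions than its cutting-plane analysis shows. For classification and ordinal regression, about $\log_2\kappa$ realizable constraints pass the stopping test, and about $\frac12\log_2\kappa$ certify the optimal value. For $CR^2\ge16$ and $\epsilon\le1/8$, neither leading constant can be reduced. For structural SVMs in this range, the earlier bound $O(\kappa)$ is tight only when the label dimension $D$ is $\Omega(\kappa)$.

These results do not reduce the number of iterations of the standard algorithm, and Algorithm 1 spends many passes on finding its few constraints. Two questions about size remain open. One is the exact $\log\log\kappa$ term for realizable constraints. The other is the leading constant for terminal sets when $D\ge2$, where our bounds differ by a factor of two.
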